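# Non-crossing policies and the lowest price of a multiple exercise option

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact range of prices of a multiple exercise option, in discrete time and with bounded payoffs, when the model is only partly specified. The law of an autonomous factor process is given, together with the conditional law of each payoff, and the dependence is otherwise unrestricted. The lowest price is the best average return of a family of factor-based policies whose inventories never cross. It is attained by adding one scalar state variable to the factor. The same formula holds for swing and storage contracts with a single stock and concave rewards, if the marginal reward increases with the price. For the multiple exercise option without a factor the answer is explicit: the increments of the lowest price in the number of rights are the Robinson–Schensted shape of the European call price curves. One model is always cheapest for two consecutive numbers of rights, and this can fail for every larger gap.

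## 1 Introduction

The price of an option with several exercise rights depends on the joint dynamics of everything its holder can observe. Usually much less than this is known. One may trust a model for a few driving factors, and European quotes give the distribution of the payoff at each date, but the remaining dependence is a modelling choice. The effect of that choice has often been studied by comparing particular models, as in [1], [14]. Our aim is to determine its full extent.

For a fixed model, the duality of Rogers [20] and Haugh and Kogan [10] gives upper bounds by simulation. Meinshausen and Hambly [16] extended it to the marginal value of the $n$-th exercise right, and further representations appear in [21], [4]. The optimal martingale in [16] follows the marginal value along an optimal policy. Two features of that construction are our starting point. It produces one real valued process however large the model is, and it concerns $n-1$ and $n$ rights together. The first lets us turn a minimisation over all models into a problem about distributions on the line. The second lets us solve it for two options at once.

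We fix the law of a factor process and the conditional law of each payoff given the factor. Take one policy for each quantile level $u\in(0,1)$, let it observe only the factor, and pay it the conditional $u$-quantile whenever it exercises. Require that a policy at a higher level never holds more rights than one at a lower level. Our main theorem says that the best average return of such a family is exactly the lowest price over all models. It also covers concave swing and storage contracts.

Without a factor we solve this problem for the multiple exercise option. The lowest price with $n$ rights is the weight of the best $n$ disjoint directed paths through the table of call spread prices. These weights are computed by the path version of the Robinson–Schensted correspondence [5], [7], and the shape of any permutation arises as a limiting case.

The closest earlier work is by Müller and Rüschendorf [18]. They determined the extreme values for one right and fixed marginals, using lattice properties of stochastic orders and Strassen's theorem. With several rights there is an obstruction: we show that there need not be a dependence structure which is cheapest for all numbers of rights. To our knowledge the non-crossing formula, its conditional form and the Robinson–Schensted description are new. The highest price is easier, and we obtain it from the idea of maximal dependence in [12], [15].

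We impose no martingale condition linking the payoffs at different dates. This suits electricity, which cannot be carried from one delivery date to the next, and caps, whose caplets refer to different forward rates. Bounds for one right on a martingale underlying are a separate problem, treated by Hobson and Norgilas [11] and Misirpashayev [17].

Section 2 sets up models and contracts. Section 3 gives the main results and the algorithm, and Section 4 works out examples. The proofs occupy Sections 5 to 7.

## 2 Preliminaries

The exercise dates are $1,\dots,T$. We are given the law of a *factor* $X=(X_1,\dots,X_T)$ with values in a Polish space, and we write $\mathcal G_t=\sigma(X_1,\dots,X_t)$. For each $t$ we are also given the conditional law, given $\mathcal G_t$, of a variable $Z_t\in[0,b]$. Its quantile function is $z_t(u)$, $0<u<1$. Dependence on the factor history is suppressed in the notation. When $X$ is constant we say that there is *no factor*.

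**Definition 2.1 (Model)** *A model is a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ with adapted processes $X$ and $Z$ such that*

1. *$X$ has the given law, and the conditional law of $X_{t+1}$ given $\mathcal F_t$ equals its conditional law given $\mathcal G_t$;*
2. *the conditional quantile function of $Z_t$ given $\mathcal G_t$ is $z_t$.*

The first condition says that the factor is autonomous. The filtration may contain any amount of further information. We write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$.

A *contract* specifies finite integer intervals $I_t$ and $Y_t$. A *schedule from $n$* is an integer sequence with

$$y_0=n,\qquad y_t\in Y_t,\qquad q_t:=y_{t-1}-y_t\in I_t\qquad(1\le t\le T).$$

Here $y_t$ is the stock left after date $t$. We call $n$ *admissible* if such a schedule exists. The discounted reward at date $t$ is $g_t(Z_t,q_t)+h_t(y_t)$. The functions $g_t,h_t$ are bounded and measurable, and may depend on $X_1,\dots,X_t$. Throughout we assume that

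- $g_t(z,\cdot)$ is concave on $I_t$ and $h_t$ is concave on $Y_t$;
- $\Delta g_t(z,q)=g_t(z,q)-g_t(z,q-1)$ is nondecreasing in $z$.

This allows volume limits, injection, convex transaction costs, and convex holding costs or penalties. The *multiple exercise option* is the contract

$$I_t=\{0,1\},\quad Y_t=\{0,\dots,T\}\ (t<T),\quad Y_T=\{0\},\quad g_t(z,q)=zq,\quad h_t=0.$$

Since $Z\ge0$, requiring all rights to be used does not affect its value.

A *policy* is an adapted process which is almost surely a schedule. In a given model the value is

$$V^n=\sup\ \mathbb E\sum_{t=1}^T\big[g_t(Z_t,q_t)+h_t(y_t)\big],$$

where the supremum is over policies from $n$. The *marginal value* is $V^n-V^{n-1}$.

**Definition 2.2 (Non-crossing family)** *A non-crossing family from $n$ consists of $\mathcal G_t\otimes\mathcal B(0,1)$-measurable functions $y_t(u)$ such that, almost surely, $y(u)$ is a schedule from $n$ for every $u$ and each $y_t(u)$ is nonincreasing in $u$. Taking the supremum over these families, we set*

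$$L^n=\sup\int_0^1\mathbb E\sum_{t=1}^T\big[g_t(z_t(u),q_t(u))+h_t(y_t(u))\big]\,du.\tag{1}$$

The number $L^n$ depends only on the contract and the given laws.

## 3 The bounds and the algorithm

We begin with the main theorem, which is proved in Section 5.

**Theorem 3.1** *For every contract as in Section 2 and every admissible $n$,*

$$\min_{\text{models}}V^n=L^n,$$

*and the supremum in (1) is attained. The minimum is attained by a model generated by $X$ and a scalar process $U$, in which $Z_t=z_t(U_t)$ and, conditionally on $X$, the process $U$ is a Markov chain with uniform marginals. If $n-1$ is also admissible, this model can be chosen so that $V^{n-1}=L^{n-1}$ as well.*

**Remark 3.2** Families which are constant in $u$ give the return of a holder who watches only the factor. Dropping the non-crossing condition gives the value in the comonotone model $Z_t=z_t(U)$ with $U$ announced at the start. Theorem 3.1 locates the lowest price between these two. If $Z_t$ is a function of the factor history, all three coincide. For one right and no factor, (1) is an expression for the minimal value found in [18].

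The other end of the range is the dual bound restricted to martingales of the factor.

**Proposition 3.3** *For the multiple exercise option with $0\le n\le T$, the values $V^n$ over all models fill the interval $[L^n,H^n]$, where*

$$H^n=\inf_M\ \mathbb E\Big[nM_1+\sum_{t=1}^T(Z_t-M_t)^+\Big]$$

*and $M$ ranges over bounded $\{\mathcal G_t\}$-martingales.*

### 3.1 The algorithm

We now take the multiple exercise option with no factor. The data are the call prices $C_t(K)=\mathbb E(Z_t-K)^+$. Put

$$f_t(K)=C_t(0)-C_t(K)=\int_0^K\mathbb P(Z_t>a)\,da .$$

**Definition 3.4** *A strike family from $n$ is a collection of schedules $m(a)$ from $n$, $0\le a\le b$, with each $m_t(a)$ nonincreasing in $a$. We set*

$$\ell_n(f)=\sup_m\sum_{t=1}^T\int_0^b\big(m_{t-1}(a)-m_t(a)\big)\,df_t(a).\tag{2}$$

If $m(a)$ exercises at $t_1(a)<\dots<t_n(a)$, the monotonicity says that every $t_i(a)$ is nonincreasing. Thus $\ell_n(f)$ is the last passage value for $n$ disjoint paths running from late dates at low strikes to early dates at high strikes.

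The *Pitman operation* at date $t<T$ replaces $(f_t,f_{t+1})$ by

$$(f_t+s,\ f_{t+1}-s),\qquad s(K)=\max_{0\le a\le K}\big(f_{t+1}(a)-f_t(a)\big).$$

For $k=1,\dots,T-1$ in turn, apply this operation at $t=T-1,T-2,\dots,k$. Call the result $Wf$. The path form of Greene's theorem [7, Proposition 3.12], see also [5], states that for continuous functions vanishing at zero

$$(Wf)_1\ge\dots\ge(Wf)_T,\qquad \sum_{k=1}^n(Wf)_k(b)=\ell_n(f).\tag{3}$$

The vector $Wf(b)$ is the *Robinson–Schensted shape* of $f$.

**Theorem 3.5** *Consider the multiple exercise option with no factor, and let $1\le n\le T$.*

*(a) We have $L^n=\ell_n(f)$, and hence*

$$L^n-L^{n-1}=(Wf)_n(b).$$

*(b) Suppose that calls are quoted only at common strikes $0=K_0<\dots<K_J=b$, at prices consistent with some laws on $[0,b]$. Put $w_{tj}=C_t(K_{j-1})-C_t(K_j)$. The minimum of $V^n$ over all models with payoffs in $[0,b]$ which match these quotes is*

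$$\max_{m^1\ge\dots\ge m^J}\ \sum_{j=1}^J\sum_{t=1}^T w_{tj}\,(m^j_{t-1}-m^j_t),\tag{4}$$

*where the $m^j$ are schedules from $n$. This equals $\ell_n$ of the linear interpolation of $f$.*

To compute (4), form a network on the nodes $(t,j)$, $1\le t\le T$, $0\le j\le J$. Join $(t,j-1)$ to $(t,j)$ by an arc of capacity one and weight $w_{tj}$. Join $(t,j)$ to $(t-1,j)$ by an arc of unlimited capacity and weight zero. Integer flows of size $n$ from $(T,0)$ to $(1,J)$ are exactly the families in (4). Successive shortest path augmentations therefore give the bounds for $1,\dots,n$ rights in $O(nTJ\log(2TJ))$ arithmetic operations.

**Remark 3.6** With a factor and one right there is a recursion with one extra state variable. A non-crossing family then has the form $y_t(u)=\mathbf 1_{\{u<u_t\}}$ with adapted $1=u_0\ge\dots\ge u_T=0$. Hence $L^1=\mathbb E\,\Gamma_1(1)$, where

$$\Gamma_T(u)=\int_0^uz_T,\qquad \Gamma_t(u)=\max_{0\le v\le u}\Big\{\int_v^uz_t+\mathbb E[\Gamma_{t+1}(v)\mid\mathcal G_t]\Big\}.$$

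We do not claim a fast algorithm for a general factor and many rights.

### 3.2 Marginal values

By Theorems 3.1 and 3.5, each coordinate $(Wf)_n(b)$ is the actual marginal value of the $n$-th right in some cheapest model. One might expect a single model to realise the whole shape. This is false, and the last assertion of Theorem 3.1 cannot be improved.

**Theorem 3.7** *Let $n\ge1$ and $n'\ge n+2$. There is a multiple exercise option with no factor and finitely supported payoff laws for which no model satisfies both $V^n=L^n$ and $V^{n'}=L^{n'}$.*

This parallels the theorem of Greene and Kleitman [9] that a finite partial order has a chain partition saturated for any two consecutive indices, and the sharpness of that theorem [24].

### 3.3 Error analysis

We stay with the multiple exercise option and no factor. Formula (1) shows that replacing $z_t$ by $\hat z_t$ changes $L^n$ by at most

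$$\min\Big\{n\max_t\|z_t-\hat z_t\|_\infty,\ \sum_t\|z_t-\hat z_t\|_1\Big\}.$$

Linear interpolation between strikes of spacing at most $\eta$ moves each quantile by at most $\eta$. Thus (4) lies in $[L^n-n\eta,L^n]$.

Suppose instead that each law is replaced by the empirical law of $N$ independent samples. The $L^1$ distance between quantile functions equals that between distribution functions, so the mean absolute error is at most $bT/(2\sqrt N)$. The expectation of the estimate is at least $L^n$, since $\ell_n$ is convex and the empirical $f$ is unbiased.

## 4 Examples

### 4.1 Chooser flexible cap

Take four dates, no discounting, and payoffs in $\{0,1,2,3\}$. The call spread prices $w_{tj}=\mathbb P(Z_t\ge j)$ are as follows.

| date | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| 1 | 0.5 | 0.4 | 0.3 |
| 2 | 0.9 | 0.2 | 0.1 |
| 3 | 0.6 | 0.6 | 0 |
| 4 | 0.8 | 0.2 | 0.2 |

Every caplet costs $1.2$. For one right the best path uses dates $4,3,1$. For two rights the best sets of dates are $\{2,4\},\{1,3\},\{1,2\}$, and for three they are $\{2,3,4\},\{1,3,4\},\{1,2,4\}$. The following values are exact.

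| rights | $n$ fixed caplets | $L^n$ | independent payoffs | $H^n$ |
|---|---|---|---|---|
| 1 | 1.2 | 1.7 | 2.2064 | 2.6 |
| 2 | 2.4 | 3.1 | 3.6088 | 4.0 |
| 3 | 3.6 | 4.1 | 4.476 | 4.8 |
| 4 | 4.8 | 4.8 | 4.8 | 4.8 |

The shape is $(1.7,\,1.4,\,1.0,\,0.7)$. The differences between the smiles force a premium for choice in every model.

The bound comes with a hedge. With one right, exercise the first time the payoff exceeds $2,2,1$ at dates $1,2,3$ respectively, and otherwise at date 4. On every path this earns at least

$$(Z_1-2)^++(Z_3-1)^+-(Z_3-2)^++\min(Z_4,1),$$

a portfolio worth $1.7$.

Lemma 6.1 gives such a hedge in general, with cumulative receipts covering cumulative payments at every date. Summation by parts then shows that (4), computed from discounted market quotes, remains a lower bound under any nonnegative stochastic interest rate. We do not claim that it is sharp in that setting.

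### 4.2 Swing option

Consider the multiple exercise option with $Z_t=\alpha_t+\beta_t\varepsilon_t\in[0,b]$. Here $\alpha_t$ is $\mathcal G_t$-measurable and $\beta_t\ge0$ is deterministic. Given $\mathcal G_t$, the residual $\varepsilon_t$ has a fixed centred law with quantile function $\zeta$. In (1) the residuals contribute

$$\mathbb E\int_0^1\zeta(u)\Big[n\beta_1+\sum_{t<T}(\beta_{t+1}-\beta_t)\,y_t(u)\Big]du .$$

If $\beta$ is nondecreasing, the bracket is nonincreasing in $u$. The contribution is then at most zero, with equality for constant families. So $L^n$ is exactly the price in the reduced model with payoff $\alpha$.

If $\beta$ is nonincreasing and $\alpha$ is constant, it is optimal to use the last $n$ dates when $\zeta(u)<0$ and the first $n$ otherwise. These schedules do not cross, and

$$L^n=n\alpha+\mathbb E[\varepsilon_1^+]\Big(\sum_{t\le n}\beta_t-\sum_{t>T-n}\beta_t\Big).$$

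### 4.3 Permutations

Let $\pi$ be a permutation of $\{1,\dots,T\}$ and let $\rho>1$. Suppose there is no factor and

$$Z_t=\rho^{\pi(t)}\mathbf 1_{E_t},\qquad \mathbb P(E_t)=\rho^{-\pi(t)}.\tag{5}$$

With strikes $K_0=0$ and $K_j=\rho^j$, $1\le j\le T$, we have $w_{tj}\to\mathbf 1_{\{j=\pi(t)\}}$ as $\rho\to\infty$. In the limit each path in (4) collects a decreasing subsequence of $\pi$.

Conversely, any $n$ paths can be made disjoint without losing a cell. At each strike order their dates as $t_1\le\dots\le t_n$, and replace $t_i$ by

$$\min\Big\{\max_{l\le i}(t_l+i-l),\ T-n+i\Big\}.$$

Hence $L^n$ converges to the largest size of a union of $n$ decreasing subsequences. By Greene's theorem [8], $L^n-L^{n-1}$ converges to the length of the $n$-th column of the Robinson–Schensted tableau of $\pi$.

## 5 The proof of Theorem 3.1

We first express the value in each model through a scalar dual process. We then identify the conditional laws such a process can have, and dualise a second time.

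Two standard results are needed.

- *Sion's theorem* [22]. Let $\mathcal C$ be a compact convex set and $\mathcal P$ a convex set in topological vector spaces. If $F$ is concave and upper semicontinuous on $\mathcal C$, and convex and lower semicontinuous on $\mathcal P$, then $\inf_{\mathcal P}\max_{\mathcal C}F=\max_{\mathcal C}\inf_{\mathcal P}F$.
- *Strassen's theorem* [23], in the measurable form of [13]. If two probability kernels on $\mathbb R$ with finite means are in convex order for each parameter value, they are the marginals of a pair $(\xi,\xi')$ with $\mathbb E[\xi'\mid\xi]=\xi$, whose law is measurable in the parameter.

Define

$$A_t(z,p)=\max_{q\in I_t}\{g_t(z,q)-pq\},\qquad B_t(s)=\max_{y\in Y_t}\{h_t(y)+sy\}.$$

Write $\underline q=\min I_t$, $\underline y=\min Y_t$ and $\Delta h_t(y)=h_t(y)-h_t(y-1)$. By concavity,

$$\begin{aligned}A_t(z,p)&=g_t(z,\underline q)-p\underline q+\sum_{q\in I_t,\ q>\underline q}(\Delta g_t(z,q)-p)^+,\\ B_t(s)&=h_t(\underline y)+s\underline y+\sum_{y\in Y_t,\ y>\underline y}(\Delta h_t(y)+s)^+.\end{aligned}\tag{6}$$

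For a bounded adapted process $P$ in a model, put $R_t=\mathbb E_tP_{t+1}$ for $t<T$ and $R_T=0$. Set

$$D^n(P)=\mathbb E\Big[nP_1+\sum_t\big(A_t(Z_t,P_t)+B_t(R_t-P_t)\big)\Big].$$

The first lemma is a form of convex duality [19]. The choice of $P$ follows the marginal value along an optimal policy, as in [16] and, in continuous time, [3]. We include the proof because we need a bound that is uniform over models.

**Lemma 5.1** *In every model, $V^n\le D^n(P)$ for all admissible $n$ and all bounded adapted $P$. For each admissible $n$, equality holds for some $P$ with $|P_t|\le c$, where $c$ depends only on the contract. If $n-1$ is admissible, this $P$ can be chosen so that also $V^{n-1}=D^{n-1}(P)$.*

**Proof.** Every policy satisfies

$$g_t(Z_t,q_t)+h_t(y_t)\le A_t(Z_t,P_t)+B_t(R_t-P_t)+P_ty_{t-1}-R_ty_t.\tag{7}$$

The expectations of the last two terms telescope to $n\mathbb EP_1$. This proves the inequality.

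Extend $g_t$ and $h_t$ by $-\infty$ outside their intervals. Put $V_{T+1}\equiv0$ on $\mathbb Z$ and

$$Q_t(y)=\mathbb E_tV_{t+1}(y),\qquad V_t(y)=\max_q\{g_t(Z_t,q)+h_t(y-q)+Q_t(y-q)\}.$$

Sums, conditional expectations and sup-convolutions preserve concavity on $\mathbb Z$. These functions are therefore concave, and each is finite on a deterministic interval. Their finite increments, and those of $h_t$, are bounded by

$$\Lambda=2\sum_t(\|g_t\|_\infty+\|h_t\|_\infty),$$

with the norms taken on the original domains. We have $V^n=\mathbb EV_1(n)$, and choosing the smallest maximiser at each date gives an optimal policy $(y_t)$.

For a concave $\varphi$ on $\mathbb Z$, let $\partial\varphi(y)$ be its set of supergradients. This is the closed, possibly unbounded, interval from $\varphi(y+1)-\varphi(y)$ to $\varphi(y)-\varphi(y-1)$.

Choose $P_1\in\partial V_1(n)$ with $|P_1|\le\Lambda$. If $n-1$ is admissible, take $P_1=V_1(n)-V_1(n-1)$.

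Suppose that $P_t\in\partial V_t(y_{t-1})$ has been chosen. For all $q$ and $y$,

$$g_t(Z_t,q)+h_t(y)+Q_t(y)\le V_t(y_{t-1})+P_t(q+y-y_{t-1}),$$

with equality at $(q_t,y_t)$. Hence $P_t$ is a supergradient of $g_t(Z_t,\cdot)$ at $q_t$, and

$$P_t\in\partial(h_t+Q_t)(y_t)=\partial h_t(y_t)+\partial Q_t(y_t).$$

Let $R_t$ be the point nearest zero in the nonempty interval $\partial Q_t(y_t)\cap(P_t-\partial h_t(y_t))$. Then $|R_t|\le|P_t|+\Lambda$ and (7) is an equality. Also $R_T=0$, since $Q_T\equiv0$.

For $t<T$ it remains to choose $P_{t+1}\in\partial V_{t+1}(y_t)$ with $\mathbb E_tP_{t+1}=R_t$. Let $\alpha\le\beta$ be the ends of this interval. Whether each is finite is known at time $t$, and the ends of $\partial Q_t(y_t)$ are $\mathbb E_t\alpha$ and $\mathbb E_t\beta$.

- If both are finite, take $P_{t+1}=\alpha+\theta(\beta-\alpha)$, with an $\mathcal F_t$-measurable $\theta\in[0,1]$ which gives the required mean.
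- Otherwise take $P_{t+1}=R_t+\gamma-\mathbb E_t\gamma$, where $\gamma$ is the finite end, or zero if there is none.

In both cases $|P_{t+1}|\le|R_t|+2\Lambda$, so $c=3T\Lambda$ suffices.

Equality in (7) gives $D^n(P)=V^n$. If $n-1$ is admissible, then $D^{n-1}(P)=V^n-\mathbb EP_1=V^{n-1}$. □

We now describe dual processes without reference to a model. Write $\langle a\rangle=\mathbb E\int_0^1a(u)\,du$.

**Definition 5.2** *Consider bounded $\mathcal G_t\otimes\mathcal B(0,1)$-measurable functions $p_t,r_t$, $1\le t\le T$. Put $\bar p_t(u)=\mathbb E[p_{t+1}(u)\mid\mathcal G_t]$, computed with the transition kernel of the factor, and $\bar p_T=0$. Let $\mathcal P$ be the convex cone of pairs $(p,r)$ such that almost surely, for every $t$,*

$$\int_0^ur_t\ \ge\ \int_0^u\bar p_t\quad(0\le u\le1),\qquad\text{with equality at }u=1.\tag{8}$$

*A pair is monotone if all $p_t$ and $r_t$ are nondecreasing in $u$. For real $\nu$ define*

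$$d^\nu(p,r)=\Big\langle\nu p_1+\sum_t\big(A_t(z_t,p_t)+B_t(r_t-p_t)\big)\Big\rangle.$$

**Lemma 5.3** *Let $P$ be a bounded adapted process in any model. Let $p_t,r_t$ be the conditional quantile functions of $P_t,R_t$ given $\mathcal G_t$. Then $(p,r)$ is a monotone element of $\mathcal P$, and $d^n(p,r)\le D^n(P)$ for every $n$.*

**Proof.** For bounded random variables $\xi,\eta$,

$$\mathbb E(\xi-\eta)^+=\int\mathbb P(\xi>a\ge\eta)\,da\ \ge\int\big(\mathbb P(\xi>a)-\mathbb P(\eta>a)\big)^+da.$$

Equality holds when both are nondecreasing functions of one uniform variable. Apply this conditionally on $\mathcal G_t$ to the pairs

$$(\Delta g_t(Z_t,q),\ P_t)\qquad\text{and}\qquad(\Delta h_t(y)+R_t,\ P_t),$$

noting that $\Delta g_t(z_t(u),q)$ is nondecreasing in $u$. The expectations of the other terms in (6) depend only on the individual conditional laws. Hence $d^n\le D^n$.

Condition (8) is trivial for $t=T$, and its equality at $u=1$ is the tower property. Fix $t<T$ and $u\in(0,1)$. Let $\chi$ equal one on $\{R_t<r_t(u)\}$ and zero on $\{R_t>r_t(u)\}$. On the remaining event give it a $\mathcal G_t$-measurable value in $[0,1]$ such that $\mathbb E[\chi\mid\mathcal G_t]=u$. Since $\chi$ is $\mathcal F_t$-measurable,

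$$\int_0^ur_t=\mathbb E[\chi R_t\mid\mathcal G_t]=\mathbb E[\chi P_{t+1}\mid\mathcal G_t].$$

By autonomy, $X_{t+1}$ and $\mathcal F_t$ are conditionally independent given $\mathcal G_t$. Thus $\mathbb E[\chi\mid\mathcal G_{t+1}]=u$. Among $[0,1]$-valued weights of conditional mean $u$, the weighted mean of $P_{t+1}$ is least when the weight is placed on its lowest values. Therefore

$$\mathbb E[\chi P_{t+1}\mid\mathcal G_{t+1}]\ge\int_0^up_{t+1}.$$

Conditioning on $\mathcal G_t$ proves (8) almost surely for all rational $u$, and continuity gives it for all $u$. □

The next lemma is the converse.

**Lemma 5.4** *For every monotone $(p,r)\in\mathcal P$ there is a model of the form in Theorem 3.1 in which $V^n\le d^n(p,r)$ for all admissible $n$.*

**Proof.** The function $\bar p_t$ is nondecreasing. Condition (8) is thus the quantile form of the statement that the law of $r_t$ precedes that of $\bar p_t$ in convex order, under Lebesgue measure. For $t<T$, Strassen's theorem gives a martingale pair $(\xi,\xi')$ with these laws, measurably in $X_1,\dots,X_t$.

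Let $F$ be the distribution function of $\xi$ and set

$$U=F(\xi-)+\eta\,\big(F(\xi)-F(\xi-)\big),$$

with $\eta$ independent and uniform. Define $U'$ from $\xi'$ in the same way, with a further independent uniform variable. Then $U,U'$ are uniform, $\xi=r_t(U)$, $\xi'=\bar p_t(U')$ and $\mathbb E[\xi'\mid U]=\xi$. The conditional law $\kappa_t(u,du')$ of $U'$ given $U=u$ therefore preserves Lebesgue measure, and

$$\int\bar p_t(u')\,\kappa_t(u,du')=r_t(u)\quad\text{for almost every }u.\tag{9}$$

On the null set of histories where (8) fails, use the identity kernel.

Take $U_1$ uniform and independent of $X_1$, and let $\mathcal F_t=\sigma(X_s,U_s:s\le t)$. Given $\mathcal F_t$, draw $X_{t+1}$ from its prescribed kernel and, independently, $U_{t+1}$ from $\kappa_t(U_t,\cdot)$. Conditionally on $X$, the process $U$ is a Markov chain with uniform marginals. So $Z_t=z_t(U_t)$ defines a model.

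Put $P_t=p_t(U_t)$. By (9), $R_t=r_t(U_t)$ for $t<T$. This also holds at $T$: the primitive of $r_T$ is convex, nonnegative and zero at both ends, so $r_T=0$. Hence $D^n(P)=d^n(p,r)$, and Lemma 5.1 applies. □

Monotonicity was needed to build the model. The key point is that it can be dropped from the minimisation.

**Lemma 5.5** *For each $(p,r)\in\mathcal P$ there is a monotone $(p',r')\in\mathcal P$ with $d^\nu(p',r')\le d^\nu(p,r)$ for all $\nu$.*

**Proof.** For a bounded function $a$ on $(0,1)$, let $\Pi a$ be the right derivative of the greatest convex minorant of $u\mapsto\int_0^ua$. This is isotonic regression [2], given by

$$\Pi a(u)=\sup_{0\le v\le u}\ \inf_{u<w\le1}\ \frac1{w-v}\int_v^wa .$$

The map $\Pi$ preserves order, bounds, integrals and joint measurability. It commutes with adding constants, and it fixes nondecreasing functions almost everywhere. As in [6], it follows that

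$$\int(\Pi a-\Pi a')^+\le\int\big(\Pi(a\vee a')-\Pi a'\big)=\int(a-a')^+.\tag{10}$$

Put $p'_t=\Pi p_t$ and $r'_t=\Pi r_t$. Apply (10) with $a'=p_t$, first for $a=\Delta g_t(z_t(\cdot),q)$ and then for $a=\Delta h_t(y)+r_t$. By (6), $d^\nu$ does not increase.

For $t<T$,

$$\int_0^ur_t\ \ge\ \mathbb E\Big[\int_0^up_{t+1}\,\Big|\,\mathcal G_t\Big]\ \ge\ \mathbb E\Big[\int_0^up'_{t+1}\,\Big|\,\mathcal G_t\Big].$$

The last expression is convex in $u$. It therefore lies below the greatest convex minorant of the first, which is $\int_0^ur'_t$. For $t=T$ the same argument applies with the zero function. The integrals over $(0,1)$ are unchanged, so $(p',r')$ satisfies (8). □

The multipliers for the constraints (8) now turn out to be non-crossing families.

**Lemma 5.6** *If $n$ is admissible, then $\inf_{\mathcal P}d^n=L^n$ and the supremum in (1) is attained. If $n-1$ is also admissible, then*

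$$\inf_{\mathcal P}d^{\,n-1/2}\le\tfrac12(L^{n-1}+L^n).$$

**Proof.** Let $\nu$ be $n$ or $n-\frac12$. Extend $g_t(z,\cdot)$ and $h_t$ by linear interpolation. Let $\mathcal C$ be the set of $(q_t,y_t)_{t\le T}$, where $q_t,y_t$ are $\mathcal G_t\otimes\mathcal B(0,1)$-measurable with values in the convex hulls of $I_t,Y_t$. No relation between $q$ and $y$ is imposed. This set is convex and weakly compact in $L^2$. Define

$$\Phi(q,y)=\sum_t\langle g_t(z_t,q_t)+h_t(y_t)\rangle,\qquad S=\Big\langle\nu p_1+\sum_t\big((r_t-p_t)y_t-p_tq_t\big)\Big\rangle.$$

The functional $\Phi$ is concave and norm continuous, hence weakly upper semicontinuous. Pointwise maximisation gives $\max_{\mathcal C}(\Phi+S)=d^\nu(p,r)$. By Sion's theorem,

$$\inf_{\mathcal P}d^\nu=\max_{\mathcal C}\Big(\Phi+\inf_{\mathcal P}S\Big).\tag{11}$$

With $y_0=\nu$ and $e_t=r_t-\bar p_t$ we can write

$$S=\sum_t\langle p_t(y_{t-1}-y_t-q_t)\rangle+\sum_t\langle e_ty_t\rangle.$$

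Here the $p_t$ are arbitrary bounded adapted functions. The $e_t$ vary independently of them, subject to having a nonnegative primitive which vanishes at one. Since $\mathcal P$ is a cone, $\inf_{\mathcal P}S$ is zero or $-\infty$. We claim that it is zero exactly when $q_t=y_{t-1}-y_t$ and $y_t$ has a version nonincreasing in $u$, for every $t$.

These conditions are sufficient, since integration by parts gives $\langle e_ty_t\rangle\ge0$. The first is necessary because $p_t$ is arbitrary. For the second take

$$e_t=\mathbf 1_G\Big(\frac{\mathbf 1_O}{|O|}-\frac{\mathbf 1_{O'}}{|O'|}\Big),$$

where $G\in\mathcal G_t$ and $O,O'$ are dyadic intervals with $O$ to the left of $O'$. It follows that almost surely the dyadic averages of $y_t$ are nonincreasing at every level. Their upper limit is the required version.

Thus (11) is the maximum of $\Phi$ over real valued non-crossing families from $\nu$. Such families exist, by taking a schedule from $n$ or the average of schedules from $n-1$ and $n$. Choose a maximiser $y$, right continuous in $u$, so that almost surely the constraints hold for every $u$.

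We round it with a common offset. For $0\le\theta<1$ put

$$y^\theta_t(u)=\lfloor y_t(u)+\theta\rfloor,\qquad q^\theta_t=y^\theta_{t-1}-y^\theta_t .$$

Then $y_t^\theta\in\{\lfloor y_t\rfloor,\lceil y_t\rceil\}$ and $q_t^\theta\in\{\lfloor q_t\rfloor,\lceil q_t\rceil\}$. So $y^\theta$ is a non-crossing family from $\lfloor\nu+\theta\rfloor$. The averages of $y_t^\theta$ and $q_t^\theta$ over $\theta$ are $y_t$ and $q_t$. As the rewards are linear between consecutive integers,

$$\Phi(q,y)=\int_0^1\Phi(q^\theta,y^\theta)\,d\theta .$$

For $\nu=n-\frac12$ this gives the stated inequality. For $\nu=n$ it gives $\Phi(q,y)\le L^n$. The reverse inequality holds because integer families are among the real ones. Hence equality holds, and almost every $y^\theta$ attains $L^n$. □

**Proof of Theorem 3.1.** In any model, Lemmas 5.1, 5.3 and 5.6 give

$$V^n=D^n(P)\ge d^n(p,r)\ge L^n.$$

Let $\mathcal P_c$ be the set of monotone elements of $\mathcal P$ bounded by $c$. It is convex, closed and bounded in $L^2$, hence weakly compact. The functional $d^\nu$ is convex and norm continuous, so it attains its minimum on $\mathcal P_c$.

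Start from any element of $\mathcal P$ and apply Lemmas 5.5, 5.4, 5.1 and 5.3 in that order. We arrive at an element of $\mathcal P_c$ without increasing $d^n$. If $n-1$ is admissible, we do not increase $d^{n-1}$ either, and therefore not $d^{\,n-1/2}=\frac12(d^{n-1}+d^n)$. For these functionals the minimum on $\mathcal P_c$ is thus the infimum on $\mathcal P$.

Applying Lemma 5.4 to a minimiser of $d^n$ gives a model with $V^n\le L^n$. If $n-1$ is admissible, apply it instead to a minimiser of $d^{\,n-1/2}$. This gives a model with

$$V^{n-1}+V^n\le L^{n-1}+L^n,$$

in which both lower bounds must be equalities. □

## 6 Proof of Theorem 3.5

In this section schedules are those of the multiple exercise option. We use one deterministic lemma twice, the second time with time reversed and the roles of strike and probability exchanged.

**Lemma 6.1** *Let $m$ be a strike family from $n$ and let $\zeta\in[0,b]^T$. Define*

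$$y_0=n,\qquad y_t=y_{t-1}-\mathbf 1_{\{y_{t-1}>m_t(\zeta_t)\}}.$$

*Then $y$ is a schedule, each $y_t$ is a nonincreasing function of $\zeta_1,\dots,\zeta_t$, and for every $s\le T$,*

$$\sum_{t\le s}\zeta_t(y_{t-1}-y_t)\ \ge\ \sum_{t\le s}\int_0^{\zeta_t}\big(m_{t-1}(a)-m_t(a)\big)\,da.\tag{12}$$

**Proof.** The number $y_t$ is the median of $y_{t-1}-1$, $m_t(\zeta_t)$ and $y_{t-1}$. This gives monotonicity by induction. Put $\delta_t=y_t-m_t(a)$.

If $a\le\zeta_t$, then $y_t\le\max\{y_{t-1}-1,m_t(a)\}$. Since $m_t(a)\ge m_{t-1}(a)-1$, we obtain $\delta_t^+\le\delta_{t-1}^+$.

If $a\ge\zeta_t$, then $y_t\ge\min\{y_{t-1},m_t(a)\}$. Since $m_t(a)\le m_{t-1}(a)$, we obtain $\delta_t^-\le\delta_{t-1}^-$.

As $\delta_0=0$, the choices $a=0$ and $a=b$ give $m_t(b)\le y_t\le m_t(0)$. So $y$ is a schedule. The two inequalities also give, for every $a$,

$$\mathbf 1_{\{a<\zeta_t\}}(\delta_{t-1}-\delta_t)\ge\delta_t^--\delta_{t-1}^-.$$

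The right side sums over $t\le s$ to $\delta_s^-\ge0$. Integrating over $a$ yields (12). □

**Proof of Theorem 3.5.** In any model take $\zeta=Z$ in Lemma 6.1. Then $y$ is a policy, and expectations in (12) give $V^n\ge\ell_n(f)$. By Theorem 3.1, $L^n\ge\ell_n(f)$.

For the converse let $y(u)$ be a non-crossing family, extended to $u=0,1$ by its limits. Then

$$\tilde m_t(v)=n-y_{T-t}(1-v),\qquad0\le v\le1,$$

is a strike family on $[0,1]$. For each $a\in[0,b]$, apply Lemma 6.1 to $\tilde m$ with

$$\zeta_t=\mathbb P(Z_{T+1-t}>a),$$

and call the resulting schedule $\tilde y(a)$. As $a$ increases $\zeta$ does not increase, so $\tilde y(a)$ is nondecreasing in $a$. Hence $m_t(a)=n-\tilde y_{T-t}(a)$ is a strike family. After relabelling the dates, (12) with $s=T$ reads

$$\begin{aligned}\sum_t\mathbb P(Z_t>a)\big(m_{t-1}(a)-m_t(a)\big)&\ge\sum_t\int_0^{\mathbb P(Z_t>a)}q_t(1-v)\,dv\\&=\sum_t\int_0^1\mathbf 1_{\{z_t(u)>a\}}\,q_t(u)\,du.\end{aligned}$$

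Integrating over $a$ gives $\ell_n(f)\ge\sum_t\int_0^1z_tq_t$. Thus $\ell_n(f)\ge L^n$, and (3) completes part (a).

For (b), consider a strike family which is constant between quoted strikes. The right side of (12) is then a portfolio of quoted call spreads. So (4) is a lower bound in every model matching the quotes.

The linear interpolation $\hat f_t$ of $f_t$ has nonincreasing slopes in $[0,1]$. It therefore comes from a law on the quoted strikes which matches the quotes. For $\hat f$ the weights in (2) are constant on each interval $(K_{j-1},K_j)$. On each such interval replace a strike family by the best of the schedules it uses there. This preserves monotonicity and does not reduce (2). Hence $\ell_n(\hat f)$ equals (4), and by part (a) and Theorem 3.1 some model attains it. □

## 7 Proofs of Proposition 3.3 and Theorem 3.7

**Proof of Proposition 3.3.** By autonomy, a bounded factor martingale $M$ is a martingale in every model. For any policy,

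$$\mathbb E\sum_tM_tq_t=\mathbb E\Big[M_T\sum_tq_t\Big]=n\mathbb EM_1.$$

Since $(Z_t-M_t)q_t\le(Z_t-M_t)^+$, it follows that $V^n\le H^n$.

For $\{\mathcal G_t\}$-adapted $e_t\in[0,1]$ consider

$$F(e,M)=\mathbb E\sum_t\int_{1-e_t}^1z_t(u)\,du+\mathbb E\Big[M_T\Big(n-\sum_te_t\Big)\Big].$$

This is concave and norm continuous in $e$, which ranges over a weakly compact convex subset of $L^2$. Its maximum over $e$ is the expression minimised in $H^n$. Its infimum over $M$ is $-\infty$ unless $\sum_te_t=n$ almost surely. Sion's theorem therefore gives $e$ with

$$\sum_te_t=n,\qquad H^n=\mathbb E\sum_t\int_{1-e_t}^1z_t .$$

Let $s_t=e_1+\dots+e_t$, and let $\theta$ be uniform, independent of $X$ and revealed at date 1. Let $U_t$ be the fractional part of $\theta+s_{t-1}$. Then $Z_t=z_t(U_t)$ defines a model. The policy

$$q_t=\lfloor\theta+s_t\rfloor-\lfloor\theta+s_{t-1}\rfloor=\mathbf 1_{\{U_t\ge1-e_t\}}$$

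uses exactly $n$ rights and earns $H^n$.

Finally, choose between this model and a cheapest one by an independent biased coin revealed at date 1. This gives every value in $[L^n,H^n]$. □

**Proof of Theorem 3.7.** Put $k=n'-n+1\ge3$. We first treat $1$ and $k$ rights. Use the payoffs (5) on $2k$ dates, with

$$\pi=(2,3,\dots,k,\ 2k,\ 1,\ k+1,\dots,2k-1).$$

This permutation is a union of two increasing sequences, so its decreasing subsequences have length at most two. It contains the increasing subsequence $2,3,\dots,2k-1$ of length $2k-2>k$, so $k$ decreasing subsequences cannot cover it. By Section 4.3, as $\rho\to\infty$,

$$(k-1)L^1+L^k\le2(k-1)+(2k-1)+o(1).\tag{13}$$

Take any model. Let $G=E_1\cup\dots\cup E_k$, and put $\theta_t=\mathbb P(G\mid E_t)$ for $k+2\le t\le2k$. From (5),

$$\mathbb P(G\mid E_{k+1})\le k/\rho,\qquad\mathbb P(E_k\mid E_t)\le1/\rho .$$

With one right, fix such a $t$. Exercise at date $k$ on $E_k$, at date $k+1$ on $E_{k+1}\setminus G$, and otherwise at date $t$. On $G\setminus E_k$ the right survives until $t$, so

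$$V^1\ge2+\theta_t-(k+1)/\rho.\tag{14}$$

With $k$ rights, take every positive payoff while rights remain, and use any spare rights on the final dates. This collects all payoffs on the first $k$ dates, and outside $G$ it collects all the later ones. Hence

$$V^k\ge2k-\sum_{t=k+2}^{2k}\theta_t-k/\rho.\tag{15}$$

Adding the $k-1$ inequalities (14) to (15) gives, in every model,

$$(k-1)V^1+V^k\ge2(k-1)+2k-(k^2+k-1)/\rho.$$

For large $\rho$ this exceeds the left side of (13). So no model attains both $L^1$ and $L^k$.

Now append $n-1$ dates with the sure payoff $b=\rho^{2k}$. For $j\in\{1,k\}$, the value with $n-1+j$ rights in any model is $(n-1)b$ plus the value with $j$ rights on the original dates. Indeed, the first $j$ exercises must occur on the original dates, the others pay at most $b$ each, and this bound can be attained. The cases $j=1$ and $j=k$ correspond to $n$ and $n'$ rights, which completes the proof. □
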